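# Feature Selection under Procedural and Outcome Fairness: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quinzan et al. model procedural fairness in feature selection by requiring the selected features to be independent in a $p$-system. This does not control the fairness of the predictions. We determine the approximability of feature selection when both are required. The model must satisfy a convex constraint on $d$ linear disparity measures exactly, and it is judged by the worst-served of $q$ groups. Let $D=q+d$, and let $M/m$ be the restricted condition number. For every fixed $p>1$, the best ratio attainable with polynomially many queries is $(1+o(1))\,m/(M(p-1)\ln D)$ as $D\to\infty$. Our algorithm evaluates one gradient per group. It uses $\sqrt r\cdot\mathrm{poly}(D,\log n)$ rounds of feasibility queries, for $n$ features and rank $r$. The matching lower bound holds against exponentially many queries. The same methods give tight bounds for A- and E-optimal experimental design over $p$-systems.

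## 1 Introduction

A model can be unfair because of the features it uses, or because of the predictions it makes. We study feature selection under both kinds of restriction. Let $l_1,\dots,l_q:\mathbb R^n\to\mathbb R$ measure the goodness of fit on $q$ groups, and define

$$F(\beta):=\min_{j\in[q]}\big(l_j(\beta)-l_j(0)\big),\qquad f(\mathsf S):=\max\{F(\beta):\operatorname{supp}\beta\subseteq \mathsf S,\ A\beta\in\mathcal C\}.$$

The $d$ rows of $A$ measure disparities of the model, and the convex set $\mathcal C\ni 0$ specifies which disparities are tolerated. Given a family $\mathcal I$ of acceptable feature sets, the problem is to approximate

$$\mathtt{OPT}:=\max_{\mathsf S\in\mathcal I}f(\mathsf S).\tag{1}$$

Quinzan et al. [2022] study the case $q=1$, $d=0$, with $\mathcal I$ a $p$-system. They observe that $p$-systems express the procedural fairness criteria of Grgić-Hlača et al. [2018]. For their parallel algorithm they state a ratio of order $(m/M)^3/p$, where $m$ and $M$ are the restricted concavity and smoothness parameters. They measure outcome fairness experimentally, and they caution that procedural fairness need not imply it.

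Adding outcome constraints removes the basis of the greedy theory. That theory rests on weak submodularity [Elenberg et al., 2018], and the submodularity ratio of $f$ can now be zero even when $m=M$ (Appendix A). Other tools apply to narrower feasible sets:

- De Vazelhes et al. [2025] combine a cardinality bound with convex sets whose projections preserve supports. This excludes a constraint as simple as $\beta_1=\beta_2$.
- Brown et al. [2024] give approximation schemes for spectral subset selection over matroids in fixed dimension. Their method uses pipage rounding, which is unavailable for $p$-systems. In growing dimension, such problems are hard even for partition matroids [Bansal and Xu, 2026].

We know of no previous approximation guarantee for (1) over $p$-systems with $d\ge1$. We therefore ask: *how well can features be selected when both the procedure and the outcome must be fair?*

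**Our Contribution.** We answer this question, including the leading constant. Write $D:=q+d$.

**Theorem 1.1 (informal).** *Fix $p>1$. The best approximation ratio for (1) attainable with a number of oracle queries polynomial in $n$ is*

$$(1+o(1))\,\frac{m}{M}\cdot\frac1{(p-1)\ln D}\qquad\text{as }D\to\infty .$$

*For all $p\ge2$ and $D\ge2$ it is $\Theta\big(m/(Mp\log D)\big)$, with absolute constants.*

Every output of the algorithm satisfies $A\beta\in\mathcal C$. The algorithm reads only the gradients $\nabla l_j(0)$ and never retrains the model. Its work is $n^{\tilde O(D)}$, and we show that $n^{\Omega(D)}$ queries are necessary. If $\tilde O(D)$ features may be exempted from $\mathcal I$, the work is polynomial in both $n$ and $D$.

For $D=1$, the ratio $m/(Mp)$ follows by combining oblivious selection [Elenberg et al., 2018] with the greedy algorithm [Jenkyns, 1976]. The factor $p$ is necessary already for linear objectives [Feldman et al., 2020]. The new content is the dependence on $D$, and its multiplicative interaction with $p$ and $M/m$.

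**Technical Overview.** Each feature gives a vector in $\mathbb R^D$ that records its gradients and disparities. The task is to reproduce the effect of the optimal model from a feasible set of vectors, using coefficients of small norm. The obstacle is that $T$ selected features can block $pT$ features of the optimum, and the blocked features may depend on the whole selection.

The proof has three steps.

1. We design a sampling schedule over the optimum that withstands every blocking pattern. Each feature receives most of its attention during $\ln D+O(1)$ logarithmic time scales. This is the source of the factor $\ln D$.
2. The schedule is unknown, so we compete with it by multiplicative weights, with one distribution per time scale.
3. We show that samples from a well-spread distribution block the features that matter at rate about $p-1$, rather than $p$. The algorithm can test and enforce this spread.

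We borrow several ingredients. Enumerating a small seed that controls leverage scores is due to Brown et al. [2024], building on Madan et al. [2019]. Parallel scanning of random sequences follows Karp et al. [1988] and Balkanski et al. [2019]. The matrix concentration argument is that of Tropp [2012]. The lower bound uses the standard method of hiding a random optimum, applied to a new $p$-system.

## 2 Preliminaries

*Notation.* Let $\mathrm{Cond}(\mathsf S):=\{i\notin\mathsf S:\mathsf S\cup\{i\}\in\mathcal I\}$. Define

$$v_i:=\big(\partial_il_1(0),\dots,\partial_il_q(0),\,Ae_i\big)\in\mathbb R^D,\qquad V\beta:=\sum_i\beta_iv_i,\qquad H(\mathsf S):=\sum_{i\in\mathsf S}v_iv_i^\top .$$

Let $E(\mathsf S)$ be the span of $\{v_i:i\in\mathsf S\}$. The *leverage* $\mathrm{lev}_{\mathsf S}(i)$ is $v_i^\top H(\mathsf S)^+v_i$ if $v_i\in E(\mathsf S)$, and $\infty$ otherwise. It does not increase as $\mathsf S$ grows. When it is finite, $v_iv_i^\top\preceq \mathrm{lev}_{\mathsf S}(i)H(\mathsf S)$. Also $\sum_{i\in\mathsf S}\mathrm{lev}_{\mathsf S}(i)\le D$. Determinants and inverses are taken on the relevant span. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

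### 2.1 Problem Formulation

We assume that each $l_j$ is differentiable, restricted strongly concave and restricted smooth, with parameters $0<m\le M$. We need these properties only at the origin. For every $r$-sparse $\beta$,

$$-\tfrac M2\|\beta\|^2\le l_j(\beta)-l_j(0)-\langle\nabla l_j(0),\beta\rangle\le-\tfrac m2\|\beta\|^2.\tag{2}$$

The set $\mathcal C\subseteq\mathbb R^d$ is closed and convex, and it contains $0$.

**Definition 2.1** [Jenkyns, 1976]. A nonempty downward-closed family $\mathcal I\subseteq 2^{[n]}$ is a *$p$-system* if, for every $\mathsf U\subseteq[n]$, any two bases of $\mathsf U$ have sizes within a factor $p$. A *base* of $\mathsf U$ is a maximal subset of $\mathsf U$ that lies in $\mathcal I$.

The *rank* of $\mathsf U$ is the largest size of a base of $\mathsf U$. We let $r\le n$ be an upper bound on the rank of $[n]$. Every $\mathsf T\in\mathcal I$ is a base of $[n]\setminus\mathrm{Cond}(\mathsf T)$, so

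$$\operatorname{rank}\big([n]\setminus\mathrm{Cond}(\mathsf T)\big)\le p|\mathsf T|.\tag{3}$$

### 2.2 Embedding Outcome Fairness

Several established criteria have the form $A\beta\in\mathcal C$. They include bounded covariance between the score and a protected attribute [Zafar et al., 2017], linear equal opportunity [Donini et al., 2018], and equalized correlations [Woodworth et al., 2017].

Suppose that the features in group $a$ with label $y$ are distributed as $\mathcal N(\xi_{a,y},\Sigma_y)$. The constraints $\langle\xi_{a,y}-\xi_{a',y},\beta\rangle=0$ then equalize false positive and false negative rates at every threshold. These are the disparities that Quinzan et al. report.

For least squares with $q>1$, the objective $F$ is the maximin explained variance of Meinshausen and Bühlmann [2015].

### 2.3 The Computational Model

The algorithm is given $A,\mathcal C,M,p,r$, a gradient oracle and an independence oracle. A *round* is a batch of queries that depend only on the answers in earlier rounds. We use exact arithmetic, and we solve convex programs in at most $D$ variables exactly. These are quadratic programs when $\mathcal C$ is a polyhedron.

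Our lower bounds allow stronger access. An algorithm may query values and gradients of all $l_j$ at any point. It may also *retrain* on any set. This returns the maximizer of $F$ or of some $l_j$ on that support, with or without the outcome constraint, together with the values and gradients there.

## 3 Algorithmic Overview

Fix $\varepsilon\in(0,1/10]$ and a sufficiently large constant $C_\varepsilon$. The time scales are

$$b=\lceil C_\varepsilon D\ln(2D)\rceil,\quad t_0=b,\quad T_0=2b,\quad t_k=\lceil\varepsilon T_{k-1}\rceil,\quad T_k=T_{k-1}+t_k .$$

Let $K\ge1$ be the least index with $T_K\ge r$. The remaining parameters are

$$\lambda_k=\frac{6D}{\varepsilon^2T_k},\qquad \sigma=\tfrac13e^{-4/\varepsilon^3},\qquad s_k=\Big\lceil\frac{6T_k}{\sigma\varepsilon^4}\Big\rceil,\qquad \Gamma=\max\Big\{\frac{6D}{\varepsilon^2},\frac1\sigma\Big\},$$

$$R=\big\lceil((K+1)\Gamma/\varepsilon)^2\ln(n+1)\big\rceil,\qquad \eta=\Gamma^{-1}\sqrt{8\ln(n+1)/R}.$$

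**Scanning.** A *candidate rule* $\mathsf Y$ maps each set $\mathsf S$ to a set $\mathsf Y(\mathsf S)\subseteq[n]\setminus\mathsf S$ that shrinks as $\mathsf S$ grows. Let $\mu$ be a distribution on $[n]\cup\{\bot\}$, where $\bot$ means "skip". The sub-routine $\mathrm{Scan}(\mu,t,\mathsf Y)$ makes $t$ independent draws from $\mu$. It processes them in order, and adds a draw to the current set $\mathsf S$ if it lies in $\mathsf Y(\mathsf S)$.

**Seeds.** Every solution starts from a seed $\mathsf B$ with $|\mathsf B|\le 2b$. There are two variants.

- The *strict* variant runs Algorithm 1 in parallel for all such $\mathsf B\in\mathcal I$. We write $\mathsf S^\circ=\mathsf S$ and $\mathsf X_0=\emptyset$.
- The *augmented* variant exempts the seed from $\mathcal I$. It first computes the set $\mathsf B_1$ of Lemma C.2(i) for $\mathsf U=[n]$. In each pass, $\mathsf B$ consists of $\mathsf B_1$ and the features among $b$ fresh draws from $\mu_0$. We write $\mathsf S^\circ=\mathsf S\setminus\mathsf B$ and $\mathsf X_0=[n]\setminus\mathsf B$.

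In both variants the available features are

$$\mathsf X(\mathsf S):=\{i\in\mathrm{Cond}(\mathsf S^\circ)\setminus\mathsf B:\ \mathrm{lev}_{\mathsf B}(i)\le\lambda_0\}.$$

**Fitting without retraining.** For $z\in\mathbb R^D$, let $\psi(z)=\min_{j\le q}z_j$ if the last $d$ coordinates of $z$ lie in $\mathcal C$, and $\psi(z)=-\infty$ otherwise. To *fit* a set $\mathsf S$, find the maximizer $z$ in

$$\mathrm{val}(\mathsf S):=\max_{z\in E(\mathsf S)}\ \psi(z)-\tfrac M2z^\top H(\mathsf S)^+z.\tag{4}$$

The fitted model has $\beta_i=v_i^\top H(\mathsf S)^+z$ on $\mathsf S$ and is zero elsewhere. The *direction* is $\theta=H(\mathsf S)^+z/\|\beta\|$, or $\theta=0$ if $z=0$. The *scores* $u_i:=\langle v_i,\theta\rangle^2$ satisfy $\sum_{i\in\mathsf S}u_i\le1$.

> **Algorithm 1.** Let $\mu_0,\dots,\mu_K$ be uniform on $[n]\cup\{\bot\}$. Perform $R$ passes of the following steps.
>
> 1. *Spread test (only if $p<1/\varepsilon$).* For each $k\in[K]$, run $\mathrm{Scan}(\mu_k,s_k,\mathrm{Cond})$ from $\emptyset$ to obtain $\mathsf A_k$. Set $\Delta_k=[n]\setminus\mathrm{Cond}(\mathsf A_k)$. If $\mu_k(\Delta_k)>2\sigma$ for some $k$, this is a *repair pass*. Choose one such $k$, set $g_k(i)=\sigma^{-1}\mathbf 1[i\notin\Delta_k]$ on $[n]\cup\{\bot\}$, set the other gain vectors to zero, and go to Step 4.
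> 2. Otherwise the pass is *regular*. Set $\mathsf S\gets\mathsf B$. For each phase $k=1,\dots,K$:
>    - (a) Let $\mathsf Y_k(\mathsf S)=\{i\in\mathsf X(\mathsf S):\mathrm{lev}_{\mathsf S}(i)>\lambda_k\}$. While this set is nonempty, run $\mathrm{Scan}(\nu,t_k,\mathsf Y_k)$ with $\nu$ uniform on it.
>    - (b) Run $\mathrm{Scan}(\mu_k,t_k,\mathsf X)$, and then record $\mathsf X_k=\mathsf X(\mathsf S)$.
> 3. Fit $\mathsf S$. For $0\le k\le K$, set $g_k(i)=t_ku_i$ on $\mathsf X_k$ and $g_k(i)=0$ elsewhere.
> 4. Multiply each $\mu_k(i)$ by $e^{\eta g_k(i)}$ and normalize.
>
> Return the fitted model with the largest value (4), or $0$ if there is none.

A run is stopped if it uses more than $1/\varepsilon$ times the bound on its expected number of rounds given in Appendix D.

## 4 Approximation Guarantees

**Theorem 4.1.** *The strict variant outputs $\hat\beta$ with $\operatorname{supp}\hat\beta\in\mathcal I$, $A\hat\beta\in\mathcal C$ and*

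$$\mathbb E[F(\hat\beta)]\ \ge\ \frac mM\cdot\frac{\mathtt{OPT}}{(p-1+O(\varepsilon p))\ln D+O_\varepsilon(p)} .$$

*If (2) holds for $(r+2b)$-sparse vectors, the augmented variant has the same guarantees, except that its support is a member of $\mathcal I$ together with at most $2b=O_\varepsilon(D\log 2D)$ further features.*

**Theorem 4.2.** *Both variants evaluate only the gradients $\nabla l_j(0)$, and they use $O_\varepsilon(D^2\sqrt{r+b}\,\log^4n)$ rounds of independence queries. For fixed $\varepsilon$, the strict variant takes time $n^{2b}\,\mathrm{poly}(n,D)$, and the augmented variant takes time polynomial in the input length.*

The proofs are in Appendices C and D. For the matching bound, let $\Lambda_D:=\sum_{k=2}^D1/k=\ln D-O(1)$.

**Theorem 4.3.** *Fix $q\ge1$ and $d\ge0$ with $D\ge2$. Fix $p>1$, $0<m\le M$ and $\gamma>0$. There is $c_0>0$ such that every randomized algorithm making at most $e^{c_0n}$ queries has, on instances with arbitrarily large $n$, expected ratio at most*

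$$(1+\gamma)\,\frac mM\cdot\frac1{(p-1)\Lambda_D}.$$

*In these instances $\mathcal C=\{0\}$, and each $l_j$ is $m$-strongly concave and $M$-smooth on all of $\mathbb R^n$. The bound persists if the algorithm may exempt $o(n)$ features from $\mathcal I$.*

Theorem 1.1 follows from Theorems 4.1 and 4.3. For its first claim, let $D\to\infty$ and then $\varepsilon\to0$. For its second claim, take $\varepsilon=1/10$.

The next result shows that the seed size is optimal up to a factor $O_\varepsilon(\log D)$ in both variants.

**Theorem 4.4.** *Let $D\ge2$ divide $n$, and let $p=2$ and $m=M$. Consider an algorithm that makes at most $Q$ queries and exempts fewer than $\lfloor D/2\rfloor$ features. On some instance with $\mathtt{OPT}>0$, it attains a positive value with probability at most $(Q+1)(D/n)^{\lceil D/2\rceil+1}$.*

Finally, let $v_1,\dots,v_n\in\mathbb R^D$ be arbitrary, with $H(\mathsf S)$ invertible for some $\mathsf S\in\mathcal I$. *A-optimal design* minimizes $\operatorname{tr}H(\mathsf S)^{-1}$ over the spanning sets $\mathsf S\in\mathcal I$. *E-optimal design* maximizes $\lambda_{\min}(H(\mathsf S))$.

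**Corollary 4.5.** *For fixed $D$ and $\varepsilon$, these problems can be approximated in polynomial time, with probability at least $1-2\varepsilon$, within factors $(p-1+O(\varepsilon p))\ln D+O_\varepsilon(p)$ and $O_\varepsilon(pD)$ respectively. For $p>1$ and $D\ge2$, beating the factors $(p-1)\Lambda_D$ and $(p-1)(D-1)$ with constant probability requires exponentially many queries.*

## 5 Conclusion and Ethics Discussion

Over a $p$-system, exact outcome constraints and max-min treatment of groups cost a factor logarithmic in their number. For $p>1$, no algorithm with subexponentially many queries avoids this cost. The result concerns worst-case approximability. The constants hidden in $O_\varepsilon$ are large, and we report no experiments. For matroids, where $p=1$, we do not claim that Theorem 4.1 is sharp.

The constraints treated here concern linear statistics of the score. Outside models such as the one in Section 2.2, they are surrogates for parity of error rates. Satisfying them does not establish that a system is fair in its social context, or that it should be deployed.

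# Appendix

## A Motivating Example

Let $l(\beta)=2\beta_1+2\beta_2+\beta_3+\beta_4-\frac12\|\beta\|^2$, so that $m=M=1$. Allow two features, and require $\beta_1=\beta_3$ and $\beta_2=\beta_4$. Every singleton has value $0$, whereas $f(\{1,3\})=9/4$. Hence the submodularity ratio is zero. Matching pursuit on $\nabla l$ selects $\{1,2\}$, which has value $0$.

## B The Scan Sub-Routine

**Lemma B.1.** *Suppose that membership in $\mathsf Y(\mathsf S)$ can be decided with one independence query. Then $\mathrm{Scan}(\mu,t,\mathsf Y)$ can be performed in $O(\sqrt t)$ expected rounds.*

*Proof.* Split the draws into blocks of length $\lceil\sqrt t\rceil$. At the start of a block, compute the candidates in one round, and discard the draws of the block that are not candidates. Query all prefixes of the remaining draws in parallel. This identifies the first draw that the sequential process rejects. Accept the draws before it, discard it, and repeat.

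A block costs two rounds, plus one for each draw that was a candidate at the start of the block but not at its own turn. The expected number of such draws is at most $\lceil\sqrt t\rceil$ times the expected decrease of $\mu(\mathsf Y(\mathsf S))$ during the block. These decreases sum to at most $1$. ∎

**Lemma B.2.** *Start $\mathrm{Scan}(\mu,t,\mathsf Y)$ from $\mathsf S$, where $\mathrm{lev}_{\mathsf S}(i)\le\lambda$ for all $i\in\mathsf Y(\mathsf S)$. Let $\mathsf G$ be the set of accepted features. There is a random $\zeta\ge0$ with $\mathbb E\zeta\le\lambda\ln(D+1)/\varepsilon$ such that*

$$(1-\varepsilon)\,t\sum_{i\in\mathsf Y(\mathsf S\cup\mathsf G)}\mu(i)v_iv_i^\top\ \preceq\ H(\mathsf G)+\zeta H(\mathsf S).$$

*Proof.* Change coordinates on $E(\mathsf S)$ so that $H(\mathsf S)=I$. Let $Y_s=v_iv_i^\top/\lambda$ if the $s$-th draw $i$ is accepted, and $Y_s=0$ otherwise. Let $\bar Y_s$ be its expectation given the earlier draws.

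We have $0\preceq Y_s\preceq I$, and $e^{-\varepsilon y}\le1-\varepsilon(1-\varepsilon)y$ on $[0,1]$. By operator monotonicity of the logarithm,

$$\log\mathbb E[e^{-\varepsilon Y_s}\mid\text{past}]\preceq-\varepsilon(1-\varepsilon)\bar Y_s .$$

For a fixed symmetric $Z$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{Z+X}\le\operatorname{tr}e^{Z+\log\mathbb Ee^X}$ [Tropp, 2012, Corollary 3.3]. Put $Z_s=\varepsilon\sum_{s'\le s}((1-\varepsilon)\bar Y_{s'}-Y_{s'})$. It follows that $\operatorname{tr}e^{Z_s}$ is a supermartingale, with initial value at most $D$.

Let $x=\max\{0,\lambda_{\max}(Z_t)\}$. Then $\mathbb Ee^x\le D+1$, so $\mathbb Ex\le\ln(D+1)$. Since the candidate set shrinks, each $\lambda\bar Y_s$ dominates $\sum_{i\in\mathsf Y(\mathsf S\cup\mathsf G)}\mu(i)v_iv_i^\top$. The claim holds with $\zeta=\lambda x/\varepsilon$. ∎

## C Proof of Theorem 4.1

We deduce Theorem 4.1 from the following statement about vectors.

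**Theorem C.1.** *Fix a nonempty $\mathsf O\in\mathcal I$ and a positive probability vector $w$ on $\mathsf O$. Let Step 3 choose $\theta$ by any rule such that $\sum_{i\in\mathsf S}u_i\le1$. With probability at least $1-2\varepsilon$, some regular pass has $E(\mathsf O)\subseteq E(\mathsf S)$ and*

$$\Big(\sum_{i\in\mathsf O}\sqrt{w_iu_i}\Big)^2\le(p-1+O(\varepsilon p))\ln D+O_\varepsilon(p),\qquad \sum_{i\in\mathsf O}u_i=O_\varepsilon(pD).$$

Relabel the features so that $\mathsf O=\{1,\dots,|\mathsf O|\}$ and $w_1\ge w_2\ge\cdots$. We take $C_\varepsilon$ large enough that $b\ge24\varepsilon^{-6}D\ln(D+1)$. One further requirement appears in Lemma C.5. For $k\ge1$ we have

$$(1+\varepsilon)T_{k-1}\le T_k\le(1+2\varepsilon)T_{k-1},\qquad t_k\ge\varepsilon T_k/2 .$$

### C.1 Preliminary Results

Part (i) of the next lemma is a version of Lemma 1 of Brown et al. [2024].

**Lemma C.2.** *(i) Every $\mathsf U\subseteq[n]$ contains a set $\mathsf B_1$ with $|\mathsf B_1|\le b$ and $\mathrm{lev}_{\mathsf B_1}(i)\le4D/b\le\lambda_0$ for all $i\in\mathsf U\setminus\mathsf B_1$. For rational data it can be found in polynomial time.*

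*(ii) There is $\mathsf B\subseteq\mathsf O$ with $|\mathsf B|\le2b$, $\mathrm{lev}_{\mathsf B}(i)\le\lambda_0$ on $\mathsf O\setminus\mathsf B$, and $(1-\varepsilon)b\sum_{i\in\mathsf O\setminus\mathsf B}w_iv_iv_i^\top\preceq H(\mathsf B)$.*

*Proof.* (i) Start from a subset of $\mathsf U$ whose vectors form a basis of $E(\mathsf U)$. While some $i\in\mathsf U\setminus\mathsf B_1$ violates the bound, add it. If the size then exceeds $b$, remove a member of least leverage, which is at most $D/b$. Each step multiplies the determinant by at least $(1+4D/b)(1-D/b)\ge1+D/b$. So the process ends, and for rational data it ends after polynomially many steps.

(ii) Apply (i) to $\mathsf O$. From $\mathsf B_1$, run $\mathrm{Scan}(w,b,\mathsf Y)$ with $\mathsf Y(\mathsf S)=\mathsf O\setminus\mathsf S$. Lemma B.2 gives $\mathbb E\zeta\le1$, so some outcome has $\zeta\le1$. ∎

In the strict variant, we follow only the run with the seed from (ii). In both variants, therefore, $E(\mathsf O)\subseteq E(\mathsf B)=E(\mathsf S)$. Moreover, a feature of $\mathsf O\setminus\mathsf B$ is available exactly when it lies in $\mathrm{Cond}(\mathsf S^\circ)$.

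**Lemma C.3.** *Step 2(a) adds at most $\varepsilon t_k$ features in phase $k$. At the end of that phase,*

$$|\mathsf S|\le(1+\varepsilon)T_k,\qquad |\mathsf O\setminus\mathsf X_k|\le(1+\varepsilon)pT_k .$$

*All gains lie in $[0,\Gamma]$.*

*Proof.* At the start of the phase, every available feature has leverage at most $\lambda_{k-1}\le2\lambda_k$. Suppose that Step 2(a) adds $xD/\lambda_k$ features. Each multiplies $\det H(\mathsf S)$ by more than $1+\lambda_k\ge2^{\lambda_k}$. By the AM–GM inequality, the total factor is at most $(1+2x)^D$. Hence $2^x\le1+2x$, and so $x<3$. The number added is thus at most $3D/\lambda_k\le\varepsilon t_k$.

Summing over phases bounds $|\mathsf S|$. By (3), $|\mathsf O\setminus\mathsf X_k|\le p|\mathsf S^\circ|+|\mathsf S\setminus\mathsf S^\circ|\le p|\mathsf S|$.

Finally, for $i\in\mathsf X_k$ and the final set $\mathsf S$, we have $u_i\le\mathrm{lev}_{\mathsf S}(i)\le\lambda_k$, and $t_k\lambda_k\le\Gamma$. ∎

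We also use the following consequence of summation by parts.

**Fact C.4.** *If $x_1\ge x_2\ge\dots\ge0$ and $|\mathsf Z\cap[j]|\le cj$ for all $j$, then $\sum_{i\in\mathsf Z}x_i\le c\sum_ix_i$.*

### C.2 Spread Samples Block at Rate $p-1$

Put $P=\lceil7p/(\sigma^2\varepsilon^4)\rceil$. A vector $\theta\in\mathbb R^D$ orders $\mathsf O$ by decreasing $w_i\langle v_i,\theta\rangle^2$, with ties broken by index. Let $\mathcal F_k$ consist of the sets that, for some $\theta$, are contained in the first $\lfloor2pT_k/\varepsilon\rfloor$ members of $\mathsf O\cap[PDT_k]$ in this order. The family $\mathcal F_k$ does not depend on the run.

A pass *fails* if it is regular and there are $k$ and $\mathsf F\in\mathcal F_k$ with

$$T_k\ge T_0/\varepsilon,\qquad \mathsf F\cap\mathsf X_k=\emptyset,\qquad|\mathsf F|>(p-1+5\varepsilon p)T_k .$$

**Lemma C.5.** *Given the earlier passes, a pass fails with probability at most $e^{-T_0}$.*

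*Proof.* If $p\ge1/\varepsilon$, Lemma C.3 excludes failure. So let $p<1/\varepsilon$, in which case $P=O_\varepsilon(1)$. Call $\mu_k$ *spread* if every set of rank at most $\rho_k:=3T_k/\varepsilon^4$ has mass at most $3\sigma$.

*Case 1: some $\mu_k$ with $k\ge1$ is not spread.* Let $\mathsf U$ be a set that witnesses this. If $\mu_k(\Delta_k)\le2\sigma$, then the candidates in $\mathsf U$ had mass above $\sigma$ throughout the test. Yet at most $\rho_k\le s_k\sigma/2$ draws from $\mathsf U$ were accepted. By comparison with a binomial variable and the Chernoff bound, this has probability at most $e^{-s_k\sigma/8}\le e^{-T_0}$. Otherwise the pass is a repair pass.

*Case 2: $\mu_1,\dots,\mu_K$ are all spread.* Condition on $\mathsf B$. Fix $k$ with $T_k\ge T_0/\varepsilon$, and fix $\mathsf F\in\mathcal F_k$. Consider the draws of Step 2(b) in the phases $k'$ with $\varepsilon T_k<T_{k'}\le T_k$. There are at most $T_k$ of them.

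We maintain an auxiliary independent set $\mathsf F'$, initially $\mathsf F\setminus\mathsf B$. A draw is *lost* if it lies in $[n]\setminus\mathrm{Cond}(\mathsf F')$. A draw that the algorithm accepts, and that is not lost, is also added to $\mathsf F'$.

At all times $|\mathsf F'|\le|\mathsf F|+T_k\le3T_k/\varepsilon^2$. By (3), the set $[n]\setminus\mathrm{Cond}(\mathsf F')$ has rank at most $3T_k/\varepsilon^3\le\rho_{k'}$. So each draw is lost with conditional probability at most $3\sigma$. The probability that at least $\varepsilon T_k$ draws are lost is therefore at most

$$2^{T_k}(3\sigma)^{\varepsilon T_k}\le e^{-3T_k/\varepsilon^2}.\tag{5}$$

Suppose that fewer are lost, and that $\mathsf F\cap\mathsf X_k=\emptyset$. Let $\mathsf S$ be the solution after phase $k$. By Lemma C.3, all but $3\varepsilon T_k$ of its members came from the draws under consideration. Also $|\mathsf B|\le T_0\le\varepsilon T_k$. Hence

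$$|\mathsf F'|\ge|\mathsf F|+|\mathsf S|-5\varepsilon T_k .$$

On the other hand, $\mathsf F'$ is independent and disjoint from $\mathrm{Cond}(\mathsf S^\circ)$, so $|\mathsf F'|\le p|\mathsf S|$ by (3). Therefore

$$|\mathsf F|\le(p-1)(1+\varepsilon)T_k+5\varepsilon T_k\le(p-1+5\varepsilon p)T_k .$$

It remains to count $\mathcal F_k$. Any $N$ polynomials of degree at most two in $h$ real variables have at most $(100N)^h$ sign patterns [Matoušek, 2002, Theorem 6.2.1]. The order on $\mathsf O\cap[PDT_k]$ is determined by the signs of at most $(PDT_k)^2$ quadratics in $\theta$. Thus

$$|\mathcal F_k|\le(10PDT_k)^{2D}\,2^{2T_k/\varepsilon^2}\le e^{2T_k/\varepsilon^2}.$$

The last step uses $T_k\ge C_\varepsilon D\ln(2D)$ with $C_\varepsilon$ large. By (5), the failure probability is at most $\sum_{k\ge1}e^{-T_k/\varepsilon^2}\le e^{-T_0}$. ∎

### C.3 Competing with a Schedule over the Optimum

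Let $\pi(i)$ be the position of $i$ when $\mathsf O$ is sorted by decreasing $\mathrm{lev}_{\mathsf O}(i)$. Put $L=PD/\varepsilon$ and $\omega_k=\sum_{PT_k<j\le LT_k}w_j$. For $k\ge1$ and $i\in\mathsf O$, define

$$\mu_k^*(i)=(1-2\varepsilon)\frac{w_i}{\omega_k}\mathbf 1[2PT_k<i\le LT_k]+\frac{\varepsilon\,\mathbf 1[i\le2PT_k]}{2PT_k}+\frac{\varepsilon\,\mathbf 1[\pi(i)\le PDT_k]}{PDT_k}.\tag{6}$$

A term whose indicator vanishes is zero. The masses sum to at most $1$, and we put the remainder on $\bot$. Let $\mu_0^*=w$.

When the first indicator is $1$, the ordering of $w$ gives $\omega_k\ge PT_kw_i$. Hence $\mu_k^*(i)\le1/(PT_k)$ for all $i\in\mathsf O$ and $k\ge1$. By (3), in every spread test,

$$\mu_k^*(\Delta_k)\le\frac{ps_k}{PT_k}\le\sigma.\tag{7}$$

In a regular pass, let $k_i$ be the last phase $k\ge1$ with $i\in\mathsf X_k$, or $0$ if there is none. Define

$$\tau_i:=T_{k_i},\qquad y_i:=\sum_{k=1}^{k_i}t_k\mu_k^*(i)\qquad(i\in\mathsf O).$$

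**Lemma C.6.** *With probability at least $1-2\varepsilon$, some regular pass does not fail and satisfies*

$$\sum_{i\in\mathsf O}y_iu_i\le1+4\varepsilon,\qquad\sum_{i\in\mathsf O\setminus\mathsf B}w_iu_i\le\frac2b.\tag{8}$$

*Proof.* First ignore the limit on rounds. Define the *regret* of a pass as $\sum_{k=0}^K\langle\mu_k^*-\mu_k,g_k\rangle$. For any sequence of gains in $[0,\Gamma]$, exponential weights with our $\eta$ has average regret at most $\Gamma\sqrt{\ln(n+1)/(2R)}$ against any fixed distribution [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Summing over $k$, the average regret of the $R$ passes is at most $\varepsilon$.

In a regular pass, apply Lemma B.2 to each Step 2(b). In the augmented variant, apply it also to the draws from $\mu_0$. The accepted sets are disjoint, and $\theta^\top H(\mathsf S)\theta\le1$. So

$$\sum_k\langle\mu_k,g_k\rangle\le\frac{1+\zeta}{1-\varepsilon}\le1+2\varepsilon+2\zeta,\qquad\mathbb E\zeta\le\frac{\ln(D+1)}\varepsilon\sum_{k\ge0}\lambda_k\le\frac{6D\ln(D+1)}{\varepsilon^4b}\le\frac{\varepsilon^2}4 .$$

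Set $\zeta=0$ in a repair pass. Define the *penalty* of a pass as $2\zeta+2\cdot\mathbf 1[\text{the pass fails}]$. By Lemma C.5 its expectation is at most $\varepsilon^2$. By Markov's inequality, the average penalty is at most $\varepsilon$ with probability at least $1-\varepsilon$. In that event, some pass has regret plus penalty at most $2\varepsilon$.

This pass is regular, since a repair pass has regret at least $1$ by (7). It therefore satisfies

$$\sum_k\langle\mu_k^*,g_k\rangle+2\cdot\mathbf 1[\text{the pass fails}]\le1+4\varepsilon .$$

So it does not fail. The terms with $k\ge1$ sum to $\sum_iy_iu_i$, which gives the first bound in (8). The second bound follows from the term $k=0$ in the augmented variant, and from Lemma C.2(ii) in the strict variant.

By Markov's inequality, the limit on rounds stops the run with probability at most $\varepsilon$. ∎

### C.4 Proof of Theorem C.1

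Fix the pass of Lemma C.6. For every $\tau>0$,

$$|\{i\in\mathsf O:\tau_i\le\tau\}|\le2p\tau.\tag{9}$$

Indeed, the set is empty if $\tau<T_0$. Otherwise let $k\le K$ be the largest index with $T_k\le\tau$. If $k<K$, the set lies outside $\mathsf X_{k+1}$, and Lemma C.3 applies. If $k=K$, use $|\mathsf O|\le r\le T_K$.

**The total score.** Let $\mathsf Z=\{i\in\mathsf O:\pi(i)>PD\tau_i\}$. By (9), at most $2pj/(PD)\le j/(2D)$ members of $\mathsf Z$ have $\pi(i)\le j$. Fact C.4 gives $\sum_{i\in\mathsf Z}\mathrm{lev}_{\mathsf O}(i)\le\frac12$. Hence $H(\mathsf Z)\preceq\frac12H(\mathsf O)$, and $\mathsf Z$ carries at most half of $\sum_{\mathsf O}u_i$.

If $i\notin\mathsf Z$ and $k_i\ge1$, the third term of (6) in phase $k_i$ gives $y_i\ge\varepsilon^2/(2PD)$. At most $2pT_0$ features have $k_i=0$. Those in $\mathsf B$ have total score at most $1$, and each of the others has score at most $\lambda_0$. By (8),

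$$\sum_{i\in\mathsf O}u_i\le2\Big(\frac{4PD}{\varepsilon^2}+1+\frac{12pD}{\varepsilon^2}\Big)=O_\varepsilon(pD).\tag{10}$$

**The weighted score.** Let $a_i=\sqrt{w_iu_i}$. Let $\varrho(i)$ be the position of $i$ in the order that $\theta$ induces on $\mathsf O$. Assign each $i\in\mathsf O$ to the first of the following five classes that applies.

*Class 1: $\tau_i<T_0/\varepsilon$.* By (9), this class has at most $4pb/\varepsilon$ members. Apply Cauchy–Schwarz separately inside and outside $\mathsf B$. With (8), this gives $\sum a_i\le1+\sqrt{8p/\varepsilon}$.

*Class 2: $i>PD\tau_i$.* By (9) and Fact C.4, this class has weight at most $2p/(PD)\le1/D$. Cauchy–Schwarz and (10) give $\sum a_i=O_\varepsilon(\sqrt p)$.

*Class 3: $i\le2P\tau_i$.* The second term of (6) in phase $k_i$ gives $y_i\ge\varepsilon^2/(4P)$. By (8), the total score of the class is at most $8P/\varepsilon^2$. So $\sum a_i=O_\varepsilon(\sqrt p)$.

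*Class 4: $\varrho(i)>2p\tau_i/\varepsilon$.* By (9), at most $\varepsilon j$ members have $\varrho(i)\le j$. Fact C.4 gives $\sum a_i\le\varepsilon\sum_{\mathsf O}a_i$.

*Class 5: the remaining set $\mathsf N$.* Here $2P\tau_i<i\le r$, so $k_i<K$. For $k<K$, the set $\{i\in\mathsf N:k_i\le k\}$ belongs to $\mathcal F_{k+1}$ and avoids $\mathsf X_{k+1}$. It is empty unless $T_k\ge T_0/\varepsilon$. Since the pass does not fail,

$$|\{i\in\mathsf N:\tau_i\le\tau\}|\le p'\tau\quad\text{for all }\tau>0,\qquad p':=(1+2\varepsilon)(p-1+5\varepsilon p).\tag{11}$$

Define the nonincreasing function

$$\chi(\tau)=\sum_{j\in\mathsf O}w_j\,\mathbf 1\Big[\tau<\frac j{\varepsilon P}\Big]\min\Big\{\frac1\tau,\frac Lj\Big\}.$$

Integrating term by term gives $\int_0^\infty\chi=1+\ln(D/\varepsilon^2)$.

Let $i\in\mathsf N$, and consider the phases with $\varepsilon\tau_i<T_k\le\tau_i$. Since $T_0\le\varepsilon\tau_i$, their lengths $t_k$ sum to at least $(1-\varepsilon)\tau_i$. In each of them, $2PT_k<i\le LT_k$. Every $j$ counted in $\omega_k$ satisfies $\varepsilon P\tau_i<j\le L\tau_i$, so $\omega_k\le\tau_i\chi(\tau_i)$. The first term of (6) now gives

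$$y_i\ge(1-3\varepsilon)\,w_i/\chi(\tau_i).$$

By (11), the $j$-th smallest value of $\tau_i$ on $\mathsf N$ is at least $j/p'$. Therefore

$$(1-3\varepsilon)\sum_{i\in\mathsf N}\frac{w_i}{y_i}\le\sum_{j\ge1}\chi(j/p')\le p'\int_0^\infty\chi=p'\big(1+\ln(D/\varepsilon^2)\big).$$

By Cauchy–Schwarz and (8), $\big(\sum_{\mathsf N}a_i\big)^2\le(1+4\varepsilon)\sum_{\mathsf N}w_i/y_i$.

Adding the five classes, we obtain

$$(1-\varepsilon)\sum_{i\in\mathsf O}a_i\le\sqrt{(p-1+O(\varepsilon p))\ln D}+O_\varepsilon(\sqrt p).$$

The theorem follows by squaring, using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. ∎

### C.5 Proof of Theorem 4.1

A fitted model satisfies $V\beta=z$ and $\|\beta\|^2=z^\top H(\mathsf S)^+z$. Hence $A\beta\in\mathcal C$, and (2) gives $F(\beta)\ge\mathrm{val}(\mathsf S)\ge0$. The support is as claimed, since $\mathsf S^\circ\in\mathcal I$.

Assume $\mathtt{OPT}>0$, and let $\beta^*$ be optimal. Apply Theorem C.1 with $\mathsf O=\operatorname{supp}\beta^*$ and $w_i=(\beta_i^*)^2/\|\beta^*\|^2$. Let $\alpha\ge1$ denote its first bound. In the pass that it provides,

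$$V\beta^*\in E(\mathsf S),\qquad\langle\theta,V\beta^*\rangle\le\sqrt\alpha\,\|\beta^*\| .$$

Since $\psi$ is concave, optimality of $z$ in (4) gives

$$\psi(z')\le c+M\|\beta\|\langle\theta,z'\rangle\quad\text{for all }z'\in E(\mathsf S),\qquad c:=\psi(z)-M\|\beta\|^2 .$$

Taking $z'=0$ shows that $c\ge0$. Also $\mathrm{val}(\mathsf S)=c+\frac M2\|\beta\|^2$. Using (2),

$$\begin{aligned}\mathtt{OPT}&\le\psi(V\beta^*)-\tfrac m2\|\beta^*\|^2\\&\le c+M\sqrt\alpha\,\|\beta\|\|\beta^*\|-\tfrac m2\|\beta^*\|^2\\&\le c+\frac{\alpha M^2}{2m}\|\beta\|^2\ \le\ \frac{\alpha M}m\,\mathrm{val}(\mathsf S).\end{aligned}$$

This happens with probability at least $1-2\varepsilon$, and the output value is never negative. The factor $1-2\varepsilon$ is absorbed in the error terms. ∎

## D Proof of Theorem 4.2

The algorithm uses the functions $l_j$ only through the vectors $v_i$.

A scan in Step 2(a) makes $t_k$ draws, and by Lemma C.3 it accepts at most $\varepsilon t_k$. That part of the lemma holds for every seed. The expected number accepted is at least $t_k$ times the expected fraction of candidates left at the end. So each scan multiplies the expected number of candidates by at most $\varepsilon$, and Step 2(a) makes $O(\log n)$ scans in expectation.

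The $T_k$ grow geometrically, and $T_K=O(r+b)$. By Lemma B.1, a pass takes $O_\varepsilon(\sqrt{r+b}\log n)$ expected rounds, including the spread test. There are $R=O_\varepsilon(D^2\log^3n)$ passes. The stopping rule turns the resulting bound into a worst-case bound for all seeds at once.

Each run does polynomial work. The strict variant has at most $(n+1)^{2b}$ seeds, and at most $2n^{2b}$ once $n\ge2$. Their feasibility is tested in one round. The augmented variant has a single run, preceded by the computation in Lemma C.2(i). ∎

## E Proofs of Theorems 4.3 and 4.4

### E.1 The Hidden $p$-System

Divide the features into $D$ colors $\mathsf C_1,\dots,\mathsf C_D$. Each color consists of $N$ cells of size $\ell$. Here $\ell$ is a large constant, $N\to\infty$, and $n=DN\ell$. The hidden set $\mathsf O$ contains one feature from each cell, chosen uniformly and independently.

For $1\le k<D$ and $j\in[D]$, put

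$$h_k=\Big\lfloor\frac{kN}{(p-1)(D-k)}\Big\rfloor,\qquad n_j^{\mathsf O}(\mathsf S)=|(\mathsf S\cap\mathsf C_j)\setminus\mathsf O|+\min\{|\mathsf S\cap\mathsf C_j\cap\mathsf O|,\,h_1\}.$$

Let $\mathcal I_{\mathsf O}$ consist of the sets $\mathsf S$ such that

1. $|\mathsf S\cap\mathsf C_j|\le N$ for all $j$, and
2. for every $k<D$, at least $k$ colors have $n_j^{\mathsf O}(\mathsf S)\le h_k$.

Define $\mathcal I_\emptyset$ in the same way, with $\emptyset$ in place of $\mathsf O$.

**Lemma E.1.** *$\mathcal I_{\mathsf O}$ is a $p$-system that contains $\mathsf O$.*

*Proof.* The counts are monotone in $\mathsf S$, so the family is downward closed. It contains $\mathsf O$ because $h_1\le h_k$.

Let $\mathsf S$ be a base of $\mathsf U$. Call color $j$ *deficient* if $|\mathsf S\cap\mathsf C_j|<\min\{N,|\mathsf U\cap\mathsf C_j|\}$. If no color is deficient, $\mathsf S$ has maximum size in $\mathsf U$.

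Otherwise, adding a feature of $\mathsf U$ from a deficient color $j$ violates condition 2 for some $k$. Then exactly $k$ colors have count at most $h_k$, and $j$ is one of them. Take the largest $k$ that arises in this way. All deficient colors have count at most $h_k$, so there are at most $k$ of them. The $D-k$ colors with count above $h_k$ give

$$|\mathsf S|\ge(D-k)(h_k+1)\ge kN/(p-1).$$

Hence $\operatorname{rank}(\mathsf U)\le|\mathsf S|+kN\le p|\mathsf S|$. ∎

For $\mathsf S\in\mathcal I_\emptyset$, the $k$-th smallest color count is at most $h_k$. Moreover,

$$\sum_{k<D}\frac1{h_k}\ge\frac{p-1}N\sum_{k<D}\frac{D-k}k=\frac{(p-1)D\Lambda_D}N.\tag{12}$$

### E.2 The Hidden Objective

Fix a small $\delta>0$. Let $c=(M-m)/((1+\delta)^2+\delta)$ and $a=M-c\delta$. Define

$$\phi(\beta)=\frac{\sum_{i\in\mathsf O}\beta_i}{\sqrt{DN}}-\delta\|\beta\|,\qquad x_j(\beta)=\sum_{i\in\mathsf C_j}\beta_i,$$

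$$l_j(\beta)=Dx_j(\beta)-\tfrac a2\|\beta\|^2+\tfrac c2\max\{\phi(\beta),0\}^2\qquad(j\le q).$$

The $d$ outcome constraints are $x_j=x_1$ for $j>q$. Under these constraints, $\min_{j\le q}x_j=\min_{j\le D}x_j$. The *null instance* uses $\mathcal I_\emptyset$ and omits the last term of each $l_j$.

**Lemma E.2.** *Each $l_j$ is $m$-strongly concave and $M$-smooth, and $\mathtt{OPT}\ge DN/(2(m+4c\delta))$.*

*Proof.* Where $\phi>0$, the Hessian of $\frac12\phi^2$ is

$$\nabla\phi\nabla\phi^\top-\frac{\delta\phi}{\|\beta\|}\Big(I-\frac{\beta\beta^\top}{\|\beta\|^2}\Big).$$

Since $\|\nabla\phi\|\le1+\delta$ and $\phi\le\|\beta\|$, its eigenvalues lie in $[-\delta,(1+\delta)^2]$.

The function $\phi$ is concave, so it is positive on an interval of any line. Along a unit-speed line, $-l_j$ is therefore $C^1$ and piecewise $C^2$. Its second derivative lies in $[a-c(1+\delta)^2,\,a+c\delta]=[m,M]$.

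Finally, $F(t\mathbf 1_{\mathsf O})=DN\big(t-\frac12(m+4c\delta)t^2\big)$ for $t\ge0$. Maximizing over $t$ gives the bound. ∎

### E.3 Proof of Theorem 4.3

Let $\xi=1/((p-1)(D-1))$, and take $\ell\ge\max\{2/\xi,4/\delta^2\}$. We first show that a fixed query has the same answer in the hidden and null instances, except with probability exponentially small in $N$.

*Independence queries.* Both systems reject a set that violates condition 1. For any other set $\mathsf S$, the count $|\mathsf S\cap\mathsf C_j\cap\mathsf O|$ is a sum of $N$ independent indicators, with mean at most $\xi N/2$. The answers agree unless this count exceeds $\xi N$ for some $j$. By Hoeffding's inequality, that has probability at most $De^{-\xi^2N/2}$.

*Values and gradients.* The answers agree at $\beta=0$. For $\beta\ne0$, the sum $\sum_{i\in\mathsf O}\beta_i$ has mean at most $\sqrt{DN/\ell}\,\|\beta\|\le\frac\delta2\sqrt{DN}\|\beta\|$. It has one independent term per cell, and the squared ranges of these terms sum to at most $4\|\beta\|^2$. So $\phi(\beta)<0$, and the answers agree, except with probability $e^{-\delta^2DN/8}$.

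*Retraining.* Apply the previous case to the maximizer in the null instance. If all values and gradients agree there, so do the first-order optimality conditions. By strong concavity, that point is also the unique maximizer in the hidden instance.

Now fix the random bits of the algorithm, and run it on the null instance for at most $e^{c_0n}$ queries. Append two queries, for the feasibility and the value of its output. For small $c_0$, a union bound shows that the hidden instance gives the same transcript with probability $1-o(1)$.

In that event the output is a member of $\mathcal I_\emptyset$ together with $o(n)$ exempt features, and its value is its null value. Let $n_j$ be its color counts. A feasible model with positive value has $x:=\min_jx_j>0$. By Cauchy–Schwarz it has $\|\beta\|^2\ge x^2\sum_j1/n_j$. By (12), the value is at most

$$\max_x\Big(Dx-\frac a2x^2\sum_j\frac1{n_j}\Big)\le(1+o(1))\frac{DN}{2a(p-1)\Lambda_D}.$$

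In the remaining event the value is at most $n/(2m)$, which is a bounded multiple of $\mathtt{OPT}$. By Lemma E.2, the ratio averaged over $\mathsf O$ and the random bits is at most

$$\frac{m+4c\delta}{a(p-1)\Lambda_D}+o(1).$$

Some fixed $\mathsf O$ does no better than this average. Taking $\delta$ small completes the proof. ∎

### E.4 Proof of Theorem 4.4

Use $D$ colors of size $n/D$, with the null objective ($a=m$) and the same outcome constraints. A set has positive value exactly when it meets every color.

Let $\mathsf O$ contain one uniformly random feature of each color, and put $k=\lceil D/2\rceil$. Let $\mathcal I$ consist of all sets of size at most $k$ and all subsets of $\mathsf O$. A set with at most $k$ elements is its own unique base. The bases of any larger set have sizes between $k$ and $D\le2k$. So $\mathcal I$ is a $2$-system.

With fewer than $\lfloor D/2\rfloor$ exemptions, a positive value requires an independent set of size above $k$. A fixed set of such a size lies in $\mathsf O$ with probability at most $(D/n)^{k+1}$. Fix the random bits, and simulate the algorithm while rejecting all sets larger than $k$. A union bound over its queries and its output proves the claim. ∎

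## F Proof of Corollary 4.5

Let $\mathsf O$ be an optimal set containing no zero vectors. Run the strict variant with Step 3 changed as below, and return the best set generated. If $H=H(\mathsf S)$ is singular, set $\theta=0$. The pass given by Theorem C.1 has $H$ invertible, since $E(\mathsf O)=\mathbb R^D$.

*E-optimal design.* Let $\theta$ be an eigenvector for $\lambda_{\min}(H)$, scaled so that $\theta^\top H\theta=1$. Then

$$\frac{\lambda_{\min}(H(\mathsf O))}{\lambda_{\min}(H)}\le\sum_{i\in\mathsf O}u_i=O_\varepsilon(pD).$$

*A-optimal design.* We allow $\theta$ to be a $D\times D$ matrix, with scores $u_i=\|\theta^\top v_i\|^2$. The proof of Theorem C.1 uses only that $u_i$ is a positive semidefinite quadratic form in $v_i$, except in the count of sign patterns. That count now involves $D^2$ variables, so it suffices to take $b=\lceil C_\varepsilon D^2\ln(2D)\rceil$.

Let $\theta=H^{-1}/\sqrt{\operatorname{tr}H^{-1}}$, so that $\sum_{\mathsf S}u_i=1$. Let $w_i=\|H(\mathsf O)^{-1}v_i\|^2/\operatorname{tr}H(\mathsf O)^{-1}$. Then

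$$\operatorname{tr}H^{-1}=\sum_{i\in\mathsf O}\langle H^{-1}v_i,H(\mathsf O)^{-1}v_i\rangle\le\sqrt{\operatorname{tr}H^{-1}\cdot\operatorname{tr}H(\mathsf O)^{-1}}\ \sum_{i\in\mathsf O}\sqrt{w_iu_i}.$$

Squaring and applying Theorem C.1 gives the stated factor.

*Lower bounds.* Use $\mathcal I_{\mathsf O}$ from Appendix E.1, with $v_i=e_j$ for $i\in\mathsf C_j$. Then $H(\mathsf O)=NI$. As in Appendix E.3, an algorithm with at most $e^{c_0n}$ queries outputs a member of $\mathcal I_\emptyset$ with probability $1-o(1)$. Such a set has $\lambda_{\min}(H)\le h_1\le N/((p-1)(D-1))$. If it is spanning, (12) also gives $\operatorname{tr}H^{-1}\ge(p-1)\Lambda_D\cdot D/N$. ∎
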